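\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\cH{\mathcal{H}}
\newcommand\cI{\mathcal{I}}
\newcommand\cU{\mathcal{U}}
\newcommand\cN{\mathcal{N}}
\newcommand\cD{\mathcal{D}}
\newcommand\tO{\widetilde O}
\newcommand\sd{\mathsf{d}}
\newcommand\ii{\mathrm{i}}
\newcommand\bb{\mathbf{b}}
\newcommand\Var{\mathsf{Var}}
\newcommand\Err{\mathsf{Err}}
\newcommand\wick[1]{{:}#1{:}}
\let\hat\widehat
\let\tilde\widetilde

\title{The Exact Coverage Error of the Debiased Bootstrap Band,\\ and a Jackknife Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

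\begin{abstract}
In this paper, we find the leading term of the coverage error of the simultaneous confidence band obtained by bootstrapping the debiased kernel density estimator. Cheng and Chen bounded this error by $O((\log^7n/(nh^d))^{1/8})$. For smooth kernels such as the Gaussian, and in every dimension, we show that the leading term has three parts with explicit constants: an overcoverage of order $\log^2n/(nh^d)$, a squared bias, and an interaction of bias with skewness. For densities with four derivatives, the conventional bandwidth $h\asymp n^{-1/(d+4)}$ is then optimal for coverage, and the optimal error has exact order $n^{-4/(d+4)}\log^2n$. We also show that a half-sample jackknife of the bootstrap quantile removes the overcoverage and beats this optimal error by a power of $n$.
\end{abstract}

\section{Introduction}

The accuracy of a nonparametric confidence band is measured by its coverage error, the difference between its true and nominal levels. For an interval at one point, Edgeworth expansions give the leading terms of this error, and these terms indicate how to choose the bandwidth. A band is harder to analyze. It depends on the supremum of a random field whose covariance is nearly singular and whose mean is shifted by a smoothing bias.

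Cheng and Chen (2019) deal with the bias by bootstrapping a debiased kernel density estimator (KDE), which lets them keep a conventional bandwidth. Their main result (Theorem 4 there) is
\begin{equation}\label{eq:CC}
\P\big(p(x)\in\hat C_{1-\alpha}(x)\ \forall x\in\K\big)=1-\alpha+O\Big(\Big(\frac{\log^7n}{nh^d}\Big)^{1/8}\Big).
\end{equation}
They leave open the true rate, the way the bias enters, and the choice of bandwidth that optimizes coverage.

We answer these questions for smooth kernels. Let $L=\log(1/h^d)$. If $p$ has four continuous derivatives and a unique global mode, then the coverage error of the same band is
\[
A_1\frac{L^2}{nh^d}-A_2L^2h^4-A_3L\,nh^{d+8}+\text{smaller terms},
\]
with explicit constants $A_1>0$, $A_2$ and $A_3\ge0$. A general form of this expansion holds for H\"older densities of any shape. The first term comes from a bias of the bootstrap quantile, and a jackknife removes it.

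As an illustration, take $d=1$ and $h\asymp n^{-1/5}$. Up to logarithms, \eqref{eq:CC} gives $n^{-1/10}$, and the best first-order Gaussian approximations have error $n^{-2/5}$. The true order is $n^{-4/5}\log^2n$, and changing the order of $h$ does not improve its worst case. The jackknifed band with $h=n^{-2/9}$ has error at most $n^{-8/9+o(1)}$.

\medskip
\emph{Main Contributions.}
\begin{itemize}
\item We expand the bootstrap quantile and compute its bias (Theorem~\ref{thm:quantile}).
\item We derive the leading coverage error of the band, including the smoothing bias (Theorem~\ref{thm:main} and Corollary~\ref{cor:mode}). Our conditions on the density and bandwidth are weaker than those for \eqref{eq:CC}. Our condition on the kernel is stronger.
\item We identify the coverage-optimal bandwidth and rate, with a matching lower bound (Corollary~\ref{cor:opt}).
\item We construct a band whose coverage error is polynomially smaller than this lower bound (Section~\ref{sec:jack} and Theorem~\ref{thm:jack}).
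\end{itemize}

\emph{Related Work.}
The debiased KDE follows Calonico et al.\ (2018), who obtained a three-term coverage expansion at a single point. Theorem~\ref{thm:main} is a simultaneous counterpart. For univariate bands, Hall (1991) showed that the bootstrap improves on the extreme-value limit, and Hall (1993) studied it by Edgeworth expansion. The latter is the closest precursor of this paper, and we do not claim as new the idea that a two-sided band should have stochastic error near $1/(nh)$.

The bound \eqref{eq:CC} uses the method of Chernozhukov et al.\ (2014). The first-order theory has since been sharpened by Cattaneo and Yu (2024), Gao and Zhang (2026), Lopes and Masini (2026) and Chernozhukov et al.\ (2026). The last two papers reach the root-$n$ rate, up to logarithms, for arbitrary covariances. This corresponds to $(nh^d)^{-1/2}$ here. Deng and Zhang (2020) exploit the moment matching of the empirical bootstrap. Koike (2024) expands the coverage of wild bootstraps for maxima, assuming Stein kernels and an invertible covariance, and Song and Feng (2026) treat order statistics. Imai (2026) corrects the effect of Studentization. We know of no earlier result that gives the leading coverage error of the band in \eqref{eq:CC}.

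Our correction applies the half-sample jackknife of Quenouille (1949) to a bootstrap quantile; see Bickel and Yahav (1988) for extrapolation of the bootstrap. The proofs use the exponential tilting of Daniels (1954), the inclusion--exclusion argument of classical extreme value theory, and a projection argument of Nazarov (2003). Gaussian measures of faces of polyhedra, which appear in Appendix~\ref{app:gauss}, are also central to the 2026 papers on first-order rates cited above.

\medskip
\emph{Outline.}
Section~\ref{sec:est} recalls the estimator, and Section~\ref{sec:bands} defines the two bands. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Debiased Estimator}\label{sec:est}

Let $X_1,\dots,X_n$ be IID with density $p$ and support $\K\subset\R^d$. Fix a kernel $K$ with $c_K=\int x_1^2K(x)dx$, and a number $\tau\in(0,\infty)$. The debiased KDE is
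\[
\hat p_{\tau,h}(x)=\frac1{nh^d}\sum_{l=1}^nM\Big(\frac{x-X_l}h\Big),\qquad
M(x)=K(x)-\tfrac12c_K\tau^{d+2}(\nabla^2K)(\tau x).
\]
It subtracts from the ordinary KDE an estimate of the leading bias, computed at bandwidth $h/\tau$. The remaining bias is $B_h(x)=\E\hat p_{\tau,h}(x)-p(x)$.

\section{Confidence Bands}\label{sec:bands}

Fix $\alpha\in(0,1)$. For a distribution $Q$, let $p_Q(x)=h^{-d}\int M((x-y)/h)\,dQ(y)$. Let $p^*_Q$ be the debiased KDE computed from $n$ independent draws from $Q$. We write $\mathsf t(Q)$ for the $1-\alpha$ quantile of $\|p_Q^*-p_Q\|_\infty$.

\subsection{The Bootstrap Band}

Let $\P_n$ be the empirical distribution of the sample. The band of Cheng and Chen (2019) is
\[
\hat C_{1-\alpha}(x)=\big[\hat p_{\tau,h}(x)-\hat t_{1-\alpha},\ \hat p_{\tau,h}(x)+\hat t_{1-\alpha}\big],\qquad \hat t_{1-\alpha}=\mathsf t(\P_n).
\]

\subsection{The Jackknifed Band}\label{sec:jack}

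The variance of the bootstrap process fluctuates from place to place, and the supremum favors places where it is too large. This makes $\hat t_{1-\alpha}$ slightly too large. Resampling from half of the data doubles the effect, so a linear combination of quantiles cancels it. Figure~\ref{fig:alg} gives the procedure.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
\begin{center}{\sc Jackknifed Confidence Band}\end{center}
\begin{enumerate}
\item Compute $\hat p_{\tau,h}$ and $\hat t_{1-\alpha}$ from the full sample.
\item Let $\P^{(1)}$ and $\P^{(2)}$ be the empirical distributions of the first $n_1=\lfloor n/2\rfloor$ and the last $n_2=n-n_1$ observations.
\item Compute $\mathsf t(\P^{(1)})$ and $\mathsf t(\P^{(2)})$. The resamples still have size $n$, and $h$ is unchanged.
\item Set $\tilde t_{1-\alpha}=2\hat t_{1-\alpha}-\frac{n_1}n\mathsf t(\P^{(1)})-\frac{n_2}n\mathsf t(\P^{(2)})$.
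\item Return $\tilde C_{1-\alpha}(x)=[\hat p_{\tau,h}(x)-\tilde t_{1-\alpha},\ \hat p_{\tau,h}(x)+\tilde t_{1-\alpha}]$.
\end{enumerate}}}
\caption{The jackknifed band for the density function.}\label{fig:alg}
\end{figure}

\section{Theoretical Analysis}\label{sec:theory}

The H\"older class $\Sigma(s,L_0)$ consists of the functions on $\R^d$ whose derivatives of order $k$, the largest integer strictly below $s$, are $(s-k)$-H\"older with constant $L_0$.

\medskip\noindent{\bf Assumptions.}
\begin{itemize}
\item[(K)] $K$ is an even Schwartz function with $\int K=1$ and $\int xx^TK(x)dx=c_KI_d$.
\item[(P)] $p\in\Sigma(s,L_0)$ for some $1<s\le4$, and $\K$ is compact.
\item[(H)] $h$ is nonrandom, $nh^d\ge n^{c_0}$ for some $c_0>0$, and $nh^{d+2s}\log n\to0$.
\end{itemize}

(K) holds for the Gaussian kernel. It asks for more than the two derivatives used for \eqref{eq:CC}. In the notation $s=2+\delta_0$, the result \eqref{eq:CC} assumes $\delta_0>2/3$ and $h=n^{-1/\varpi}$ with $d<\varpi\le d+4$. These cases satisfy (P) and (H), which allow $h\asymp n^{-1/(d+4)}$ for every $\delta_0>0$.

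We use the notation
\[
N=nh^d,\quad L=\log(1/h^d),\quad \bar p=\max p,\quad R_\ell=\int M^\ell,\quad \theta=\sqrt{\frac{2L}{\bar pR_2}},
\]
\[
c_\alpha=-(1-\alpha)\log(1-\alpha),\qquad \varepsilon_n=N^{-3/2}+(nN)^{-1/2}.
\]
We write $\tO(a_n)$ for a term bounded by a nonrandom sequence $n^{o(1)}a_n$. Under (H), $L\asymp\log n$ and $\tO(\varepsilon_n)=o(1/N)$. The signed coverage error of a band $C$ is
\[
\Err_p(C)=\P\big(p(x)\in C(x)\ \forall x\in\K\big)-(1-\alpha).
\]

\subsection{The Bootstrap Band}

We begin with a standard bound on the smoothing bias.

\begin{lem}[Bias]\label{lem:bias}
Assume (K) and (P). Then $\|B_h\|_\infty+h\|\nabla B_h\|_\infty=O(h^s)$.
\end{lem}

The next result separates the bias of the bootstrap quantile from its fluctuation.

\begin{thm}[Bootstrap quantile]\label{thm:quantile}
Assume (K), (P) and (H). There are numbers $t_n\sim\sqrt{2\bar pR_2L}$ and $a_n\sim\theta^3\bar pR_4/(8N)$, and functions $\psi_n$ with $\E\psi_n(X_1)=0$ and $\|\psi_n\|_\infty=\tO(1)$, such that the following holds. If $Q$ is the empirical distribution of $X_1,\dots,X_{n'}$ and $n/3\le n'\le n$, then with probability $1-O(n^{-2})$,
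\[
\sqrt N\,\mathsf t(Q)=t_n+\frac n{n'}a_n+\frac1{n'}\sum_{l=1}^{n'}\psi_n(X_l)+\tO(\varepsilon_n).
\]
\end{thm}

The average in Theorem~\ref{thm:quantile} can be much larger than $a_n$, and it depends on the same data as $\hat p_{\tau,h}$. Nevertheless, it does not affect the leading coverage error.

\begin{thm}[Exact coverage error]\label{thm:main}
Assume (K), (P) and (H). There are nonrandom probability measures $\nu_n$ on $\K$, with $\nu_n\{p\le\bar p-\epsilon\}\to0$ for every $\epsilon>0$, such that
\[
\Err_p(\hat C_{1-\alpha})=c_\alpha\Big(\frac{R_4}{2\bar pR_2^2}\frac{L^2}N-\mathcal B_n\Big)+o\Big(\frac{L^2}N+L^2h^s+LNh^{2s}\Big),
\]
where
\[
\mathcal B_n=\frac{2R_3}{3\bar pR_2^2}L^2\int B_h\,d\nu_n+\frac{LN}{\bar pR_2}\int B_h^2\,d\nu_n=O(L^2h^s+LNh^{2s}).
\]
\end{thm}

The measure $\nu_n$ is the law of the location of the maximum of the approximating Gaussian field, given that the maximum equals its $1-\alpha$ quantile.

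If $nh^{d+s}\to0$, the first term dominates. The band then overcovers at exact order $L^2/N$, with a constant that depends on $p$ only through $\bar p$. If $h\asymp n^{-1/(d+4)}$ and $s=2+\delta_0$, the error is $O(n^{-2\delta_0/(d+4)}\log^2n)$. The usual anti-concentration argument charges $\sqrt{LN}h^s$ for the bias, which has half this exponent.

For smoother densities, every term is explicit. For $p\in C^4$, let $\mathsf B(x)=\sum_{|\mathbf k|=4}\frac{D^{\mathbf k}p(x)}{\mathbf k!}\int y^{\mathbf k}M(y)dy$.

\begin{cor}[Explicit constants]\label{cor:mode}
Assume (K), (P) and (H) with $s=4$. Let $p\in C^4$ have a unique global mode $x_0$. Then
\[
\Err_p(\hat C_{1-\alpha})=\frac{c_\alpha}{\bar pR_2^2}\Big(\frac{R_4}2\frac{L^2}{nh^d}-\frac23R_3\mathsf B(x_0)L^2h^4-R_2\mathsf B(x_0)^2L\,nh^{d+8}\Big)+o(S_n),
\]
where $S_n=L^2/(nh^d)+L^2h^4+L\,nh^{d+8}$.
\end{cor}

\begin{cor}[Optimal bandwidth]\label{cor:opt}
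Assume (K). Suppose that $R_3\ne0$ and that some fourth moment of $M$ is nonzero. There are two smooth, compactly supported densities $p_1,p_2$ and a constant $c>0$ such that, for every bandwidth sequence satisfying (H) with $s=4$ and all large $n$,
\[
\max_{j=1,2}|\Err_{p_j}(\hat C_{1-\alpha})|\asymp S_n\ge c\,n^{-4/(d+4)}\log^2n.
\]
The order on the right is attained if and only if $h\asymp n^{-1/(d+4)}$.
\end{cor}

\begin{remark}
For the Gaussian kernel and $\tau=1$, the Fourier transform of $M$ is $e^{-|\xi|^2/2}(1+|\xi|^2/2)>0$. Hence $R_3>0$ and $\mathsf B=-(\nabla^2)^2p/8$, so Corollary~\ref{cor:opt} applies.
\end{remark}

\subsection{The Jackknifed Band}

\begin{thm}[Coverage of the jackknifed band]\label{thm:jack}
Assume (K), (P) and (H). Then $\tilde t_{1-\alpha}/\hat t_{1-\alpha}\to1$ in probability, and
\[
\Err_p(\tilde C_{1-\alpha})=-c_\alpha\mathcal B_n+o(L^2h^s+LNh^{2s})+\tO\big(N^{-3/2}+(nN)^{-1/2}\big).
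\]
In particular, if $h=n^{-a}$ with $a=\min\{\frac2{2s+d},\frac3{2s+3d}\}$, then $|\Err_p(\tilde C_{1-\alpha})|\le n^{-as+o(1)}$.
\end{thm}

Since $a>1/(s+d)$, the jackknifed band beats the lower bound of Corollary~\ref{cor:opt} by a power of $n$ in every dimension. For $s=4$ and $d=1,2,3$, the exponent rises from $4/5,\,2/3,\,4/7$ to $8/9,\,4/5,\,12/17$. This choice of $h$ is smaller than the conventional one, so it also gives a wider band.

\begin{remark}
The proofs of Theorems~\ref{thm:quantile}, \ref{thm:main} and \ref{thm:jack} use $p$ only through $s$, $L_0$ and the diameter of $\K$. Their remainders are therefore uniform over the densities in $\Sigma(s,L_0)$ that are supported in a fixed ball.
\end{remark}

\section{Discussion}\label{sec:disc}

We have found the leading coverage error of the debiased bootstrap band and removed its stochastic part. Three comments concern the scope of these results.

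\begin{itemize}
\item {\bf Rough kernels.} The smoothness in (K) is used to approximate the field locally by a vector of dimension $n^{o(1)}$. The proof does not cover kernels with only two derivatives.
\item {\bf Further corrections.} Corollary~\ref{cor:opt} is a lower bound for $\hat C_{1-\alpha}$ only. We do not claim that the rate in Theorem~\ref{thm:jack} is the best possible for $\tilde C_{1-\alpha}$ or for other bands.
\item {\bf Finite samples.} As in \eqref{eq:CC}, the bandwidth is nonrandom and Monte Carlo error is ignored. The constants come from extreme-value asymptotics, so they may be approached slowly.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prelim}

Throughout, $n$ is large and the constants $c,C>0$ may change from line to line. We use the inequalities of Bernstein, Hoeffding and Dudley, Gaussian isoperimetry and concentration, and three further results.
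\begin{itemize}
\item[(F1)] (Ehrhard, 1983.) For a nondegenerate Gaussian vector $W$, the map $u\mapsto\Phi^{-1}(\P(W_i\le u_i\ \forall i))$ is concave. Hence $u\mapsto\log\P(W_i\le u_i\ \forall i)$ is concave too.
\item[(F2)] (Gin\'e et al., 2000.) Let $Y_1,\dots,Y_n$ be IID from $P$. Let $H$ be bounded and symmetric with $\int H(y,\cdot)dP=0$ for all $y$, and put $v^2=\sup_y\int H(y,\cdot)^2dP$. For $x\ge1$, with probability at least $1-Ce^{-x}$,
\[
\Big|\sum_{l\ne l'}H(Y_l,Y_{l'})\Big|\le C\big(nvx+\sqrt n\,vx^{3/2}+\|H\|_\infty x^2\big).
\]
\item[(F3)] (Stein and Wainger, 2001.) For real polynomials $\psi$ of bounded degree, $\int_{[0,1]^d}e^{\ii\psi}\to0$ uniformly as the oscillation of $\psi$ on $[0,1]^d$ tends to infinity.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
$M$ is even and has integral one. Integration by parts shows that its second moments vanish. Apply Taylor's formula to $p$ and to $\nabla p$ in $B_h(x)=\int M(y)\{p(x-hy)-p(x)\}dy$.
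\end{proof}

{\bf Rescaling.}
From now on all observations are divided by $h$. Their law $P$ has density $h^dq$, where $q(y)=p(hy)$ is $Ch$-Lipschitz. Let $M_x=M(x-\cdot)$, $b(x)=\sqrt NB_h(hx)$ and $\beta=\sqrt Nh^s$. By (H), $\beta=o(L^{-1/2})$. For $Y_1,\dots,Y_n$ IID from $Q$, put
\[
Z^0_Q(z)=N^{-1/2}\sum_{l=1}^n\{z(Y_l)-Qz\}.
\]
Then $\sqrt N(\hat p_{\tau,h}-p)(hx)=Z^0_P(M_x)+b(x)$. Also, $\sqrt N\,\mathsf t(Q)$ is the $1-\alpha$ quantile of $\sup_x|Z_Q^0(M_x)|$.

{\bf Cells.}
Divide $\R^d$ into cubes of side $1/r$, called cells, where $r\ge2$. For polynomials on $\R^d$, degree means degree in each coordinate. Fix a smooth $\chi$ that equals one near $0$ and vanishes outside $[-1,1]^d$. Let $k_x$ be the continuous piecewise polynomial of degree $m$ that interpolates $M_x\,\chi((x-\cdot)/r)$ at the equispaced nodes of each cell. It vanishes outside $x+[-2r,2r]^d$.

There is a constant $C_m\ge(8m+1)^d$ such that $\|k_x-M_x\|_\infty\le C_mr^{-m}$ for all $x$ and $r$. By (F3) and compactness, we may also require that real polynomials $\psi$ of degree at most $2m$ on $[0,1]^d$ satisfy
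\begin{equation}\label{eq:poly}
\|\psi\|_\infty\le C_m\|\psi\|_2,\qquad \int(1-\cos\psi)\ge1/C_m\ \text{ if the oscillation of $\psi$ is at least }1/10.
\end{equation}
Let $m\to\infty$ so slowly that $C_m\le\log n$ and $m\le\sqrt{\log n}$, and take $r=n^{6/m}$. Then $r=n^{o(1)}$, $r$ exceeds every power of $\log n$, and $\|k_x-M_x\|_\infty\le n^{-5}$.

Fix a small $\eta>0$, to be chosen in Lemma~\ref{lem:regular}. Let $\Omega$ be the union of the closed cells that meet $\{q\ge\eta\}$. Then $q\ge\eta/2$ on $\Omega$. Also $P(\Omega^c)\ge c$, because $p$ is Lipschitz and takes the value $\eta/4$. Let $\cH$ be the space of continuous functions that vanish outside $\Omega$ and have degree at most $2m$ on each cell. We give it the Euclidean norm $\|z\|^2=h^{-d}\Var_Pz$. Since $(Pz)^2\le P(\Omega)Pz^2$, we have $\|z\|\asymp\|z\|_2$. By \eqref{eq:poly},
\begin{equation}\label{eq:norms}
\sum_{\text{cells }I}\sup_I|z|^2=\tO(\|z\|^2),\qquad z\in\cH.
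\end{equation}

{\bf Indices.}
Let $\cI$ be the set of pairs $i=(x_i,\varsigma_i)$ with $x_i\in n^{-3}\mathbb Z^d$, $q(x_i)\ge2\eta$ and $\varsigma_i=\pm1$. Put $k_i=\varsigma_ik_{x_i}\in\cH$ and $\bb_i=\varsigma_ib(x_i)$. Let $\sd_{ij}=\min(1,|x_i-x_j|)$ if $\varsigma_i=\varsigma_j$, and $\sd_{ij}=1$ otherwise. For $g\in\R^{\cI}$, let
\[
\|g\|_*=\max_i|g_i|+\max_{i\ne j}|g_i-g_j|/\sd_{ij}.
\]
Lemma~\ref{lem:bias} gives $\|\bb\|_*\le C\beta$. Products of vectors are coordinatewise, and a scalar also denotes a constant vector.

{\bf Gaussian fields.}
Let $G$ be the standard Gaussian vector of $\cH$, and let $G(z)$ be its inner product with $z$. Let $W$ be white noise with $\Var\,W(z)=\int z^2q$. The field $G$ has the law of $W$ conditioned on $W(1)=0$. So the law of $G$ is obtained by weighting the law of $W$ with the bounded density
\[
\Gamma=P(\Omega^c)^{-1/2}\exp\big\{-h^dW(1_\Omega)^2/(2P(\Omega^c))\big\}.
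\]
With independent standard normals $\zeta_i$, put $G_i=G(k_i)+n^{-3}\zeta_i$ and $W_i=W(k_i)+n^{-3}\zeta_i$. Define the smooth function
\[
F(u)=\P(G_i\le u_i\ \forall i)=\E\big[\Gamma\,1\{W_i\le u_i\ \forall i\}\big],\qquad u\in\R^\cI,
\]
and define the scalar $t$ by $F(t)=1-\alpha$. Replacing $W$ by $-W$ and exchanging $\zeta_{(x,1)}$ with $\zeta_{(x,-1)}$ preserves the law and $\Gamma$. When $u$ is constant it also preserves the event in $F(u)$. We refer to this as \emph{symmetry}.

Let $\sigma_i^2$ and $\rho_{ij}$ be the variances and correlations of the $W_i$. The $L^2(q)$ distance from $k_x$ to $M_x$ is at most $n^{-4}$, so
\begin{equation}\label{eq:sigma}
\sigma_i^2=R_2q(x_i)+o(1),\qquad|\sigma_i-\sigma_j|\le C(h|x_i-x_j|+n^{-4}).
\end{equation}
By Plancherel's formula, $\int(\varsigma_iM_{x_i}-\varsigma_jM_{x_j})^2\asymp\sd_{ij}^2$. All but $o(\sd_{ij}^2)$ of this integral comes from points within $r$ of $x_i$ or $x_j$, where $q\ge\eta$. Hence $\Var(W_i-W_j)\asymp\sd_{ij}^2$. This variance equals $(\sigma_i-\sigma_j)^2+2\sigma_i\sigma_j(1-\rho_{ij})$, and $\sigma_i-\sigma_j=o(\sd_{ij})$ whenever $\rho_{ij}\ne0$. Therefore
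\begin{equation}\label{eq:metric}
\sigma_i\asymp1,\qquad1-\rho_{ij}\asymp\Var(W_i-W_j)\asymp\sd_{ij}^2.
\end{equation}

Finally, divide $\R^d$ into cubes of side $4r$, called blocks. We identify a block with the set of indices it contains. The blocks fall into $2^d$ classes, and within one class the vectors $(W_i)_{i\in U}$ of different blocks $U$ are independent.

\section{Proofs for the Gaussian field}\label{app:gauss}

For $U\subset\cI$, $i\in U$ and a random weight $w$, let
\[
\mu_i^U(w)=(\text{density of $W_i$ at $u_i$})\times\E\big[w\,1\{W_j\le u_j\ \forall j\in U\}\mid W_i=u_i\big].
\]
For $i\ne j$, define $\mu_{ij}^U(w)$ in the same way, conditioning on $(W_i,W_j)=(u_i,u_j)$. For $w\ge0$, both decrease as $U$ grows. We omit $U$ when $U=\cI$. The derivative of $\E[w1\{W_j\le u_j\ \forall j\}]$ in $u_i$ is $\mu_i(w)$, and the derivative of $\mu_i(w)$ in $u_j$ is $\mu_{ij}(w)$.

Let $D_g$ be the derivative in $u$ in the direction $g$. Let $\partial_i$ be the derivative along the shift of the noise that moves each linear functional by its covariance with $W_i$. For $e=(\mathsf{Cov}(W_i,W_j))_j$, the Cameron--Martin formula gives $D_e\mu_i(w)=\mu_i(\partial_iw-u_iw)$. The vector $g-g_ie/\sigma_i^2$ has $i$th coordinate zero. Hence
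\begin{equation}\label{eq:ibp}
D_g\sum_i\mu_i(w_i)=\sum_i\frac{g_i}{\sigma_i^2}\mu_i(\partial_iw_i-u_iw_i)+\sum_{i\ne j}\Big(g_j-\rho_{ij}\frac{\sigma_j}{\sigma_i}g_i\Big)\mu_{ij}(w_i).
\end{equation}
Put $\bar g=g/\sigma$ and $\bar w=w/\sigma$. The terms $(i,j)$ and $(j,i)$ of the last sum add up to
\[
\sigma_i\sigma_j\,\mu_{ij}\big((1-\rho_{ij})(\bar g_i\bar w_i+\bar g_j\bar w_j)-(\bar g_i-\bar g_j)(\bar w_i-\bar w_j)\big).
\]
By \eqref{eq:metric}, this is at most
\begin{equation}\label{eq:pair}
C\,\sd_{ij}^2\,\|g\|_*\,\mu_{ij}(\|w\|_*)
\end{equation}
in absolute value. Taking $g=w=\sigma$ in \eqref{eq:ibp}, for the index set $U$, gives
\begin{equation}\label{eq:twoface}
\sum_{i\ne j}\sigma_i\sigma_j(1-\rho_{ij})\mu^U_{ij}(1)=D_\sigma^2\,\P(W_i\le u_i\ \forall i\in U)+\sum_iu_i\mu_i^U(1).
\end{equation}
Let $\pi_U=\P(W_i>u_i\text{ for some }i\in U)$.

\begin{lem}[Local estimates]\label{lem:local}
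Let $U$ be a union of blocks with diameter $O(r)$. Let $u_i=v+O(1)$ with $v\asymp\sqrt L$, and put $\lambda=\min_{i\in U}u_i/\sigma_i$. Then
\[
\log\pi_U\sim-\lambda^2/2,\qquad\sum_{i}\mu_i^U(1)\asymp\sqrt L\,\pi_U,\qquad\sum_{i\ne j}\sd_{ij}^2\mu_{ij}^U(1)=o(L)\pi_U.
\]
\end{lem}

\begin{proof}
Write $\P(W_i\le u_i+x\sigma_i\ \forall i\in U)=\Phi(\kappa(x))$. The function $\kappa$ is concave by (F1). Isoperimetry gives $\kappa'\ge1$, and clearly $\kappa(0)\le\lambda$. By Dudley's bound, the median of $\max_UW_i/\sigma_i$ is at most $\lambda_0=C\sqrt{\log r}=o(\lambda)$. Hence $\kappa(\lambda_0-\lambda)\ge0$. It follows that
\[
\lambda-\lambda_0\le\kappa(0)\le\lambda,\qquad1\le\kappa'(0)\le\lambda/(\lambda-\lambda_0).
\]
This proves the first claim. It also gives $f_U:=\sum_i\sigma_i\mu_i^U(1)=(\Phi\circ\kappa)'(0)\sim\lambda\pi_U$, which is the second. By concavity, $(\Phi\circ\kappa)''(0)\le-\kappa(0)\kappa'(0)f_U\le-(\lambda-\lambda_0)f_U$. By \eqref{eq:sigma}, $u_i/\sigma_i\le\lambda+C$ on $U$. So the right side of \eqref{eq:twoface} is at most $(\lambda_0+C)f_U=o(L)\pi_U$.
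\end{proof}

We can now locate $t$. Sums over $U$ will run over single blocks. Since $\Gamma$ is bounded, independence within classes gives
\[
1-F(u)\le C\sum_U\pi_U,\qquad F(u)\le C\exp\Big(-2^{-d}\sum_U\pi_U\Big).
\]
There are $O(e^L)$ nonempty blocks, and for each $\epsilon>0$, $e^{L+o(L)}$ of them lie in $\{q>\bar p-\epsilon\}$. Lemma~\ref{lem:local} and \eqref{eq:sigma} therefore imply $t\sim\sqrt{2\bar pR_2L}$. They also imply $\sum_U\pi_U=O(1)$ at $u=t$. The second claim of the lemma controls the derivative of $\log\pi_U$. So whenever $\|u-t\|_\infty=O(1/t)$,
\begin{equation}\label{eq:blocks}
\sum_U\pi_U=O(1),\quad\max_U\pi_U=\tO(h^d),\quad\sum_U\sum_{i\in U}\mu_i^U(1)=O(t),\quad\sum_{i:\,q(x_i)\le\bar p-\epsilon}\mu_i(1)=o(t).
\end{equation}
Call such a $u$ \emph{admissible} if $F(u)\ge(1-\alpha)/2$. By \eqref{eq:blocks}, $u$ is admissible if $\|u-t\|_\infty=o(1/t)$.

We will use two simple devices.

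\emph{Truncation.} Let $\Xi\ge0$ be a convex, $C$-Lipschitz function of the Gaussian noise with $\E\Xi\le Ct$. For any $A'$ there is a constant $A$ such that the event $\{\Xi>At\}$ contributes at most $n^{-A'}$ to each $\mu_i^U(\Xi^3)$ and $\mu_{ij}^U(\Xi^3)$. To see this, note that conditioning on $(W_i,W_j)$ replaces the noise by a projection of itself plus a shift of some norm $\varkappa$. The density of $(W_i,W_j)$ at $(u_i,u_j)$ is at most $n^Ce^{-\varkappa^2/2}$, because of the $\zeta$'s. By Jensen's inequality, the conditional mean of $\Xi$ is at most $C(t+\varkappa)$. Gaussian concentration now gives the claim, and one index is treated in the same way. Under these measures we may therefore treat $\Xi$ as $O(t)$.

\emph{Projection} (Nazarov, 2003). Let $E_i$ be an event determined by the residual of the noise after regression on $W_i$. Then
\begin{equation}\label{eq:naz}
\sum_{i\in U}\mu_i^U(1_{E_i})\le Ct\,\P\Big(\bigcup_{i\in U}\{W_i>u_i\}\cap E_i\Big).
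\end{equation}
Indeed, consider the event that $E_i$ holds, $W_i>u_i$, and the projection of the noise onto $\{W_i=u_i\}$ satisfies the other constraints in $U$ strictly. Its probability is $\mu_i^U(1_{E_i})$ times a Mills ratio of order $1/t$. These events are disjoint, because the projection is then the nearest point of the polyhedron $\{W_j\le u_j\ \forall j\in U\}$.

\medskip
The Edgeworth expansion will involve
\[
J_\ell(u)=\int q(y)\,D_{k(y)}^\ell F(u)\,dy,\qquad k(y)=(k_i(y))_{i\in\cI},\quad\ell=3,4.
\]
For these $\ell$, put $\gamma_i=(-\theta)^{\ell-1}\bar pR_\ell\varsigma_i^\ell$. For $\ell=1$, let $\gamma$ be any vector with $\|\gamma\|_*\le1$, and put $J_1=D_\gamma F$.

\begin{lem}[Derivatives]\label{lem:deriv}
Let $\ell\in\{1,3,4\}$. Uniformly over admissible $u$ and $\|g\|_*\le1$,
\[
J_\ell=D_\gamma F+o(t^\ell),\qquad D_gJ_\ell=-\theta D_{g\gamma}F+\frac{D_gF\,D_\gamma F}F+o(t^{\ell+1}).
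\]
\end{lem}

\begin{proof}
{\bf Weights.} We first write $J_\ell=\sum_i\mu_i(w_i)$. For $\ell=1$, take $w_i=\gamma_i\Gamma$ and $\tilde\gamma=\gamma$.

For $\ell=3,4$, we approximate the point mass at $y$ on dyadic scales. Fix a bounded $\varphi$, supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,4d$. Let $\bar a=\lceil\log_2r\rceil$. For $0\le a<\bar a$, put $\varphi_{y,a}=2^{ad}\varphi(2^a(\cdot-y))$. Let $\varphi_{y,\bar a}$ be the polynomial on a cell containing $y$ such that $\int z\varphi_{y,\bar a}=z(y)$ for all $z$ of degree at most $2m$ on that cell. Let $\varphi_{y,-1}=0$. By \eqref{eq:poly}, $\|\varphi_{y,a}\|_2\le C2^{ad}$ for all $a$.

Put $v_i^{y,a}=\int k_i\varphi_{y,a}$ and $\delta^{y,a}=v^{y,a}-v^{y,a-1}$, so that $v^{y,\bar a}=k(y)$. Let $\omega(x)=(1+|x|)^{-d-1}$. The number $\delta_i^{y,a}$ vanishes unless $|x_i-y|_\infty\le2r+1$. Taylor's formula for $M$ and the bound $\|k_x-M_x\|_\infty\le n^{-5}$ give
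\begin{equation}\label{eq:scales}
|\delta_i^{y,a}|\le C2^{-4ad}\omega(x_i-y),\qquad|\delta_i^{y,a}-\delta_j^{y,a}|\le C2^{-4ad}\sd_{ij}\{\omega(x_i-y)+\omega(x_j-y)\}.
\end{equation}
Let $\cD_{y,a}w=\partial w-W(\varphi_{y,a}/q)w$, where $\partial$ is the derivative along the shift $W(z)\mapsto W(z)+\epsilon\int z\varphi_{y,a}$. By the Cameron--Martin formula, differentiating $\E[w1\{W_j\le u_j\ \forall j\}]$ in the direction $v^{y,a}$ replaces $w$ by $\cD_{y,a}w$. Telescoping $D^\ell_{k(y)}$ over $a$ gives $J_\ell=\sum_i\mu_i(w_i)$, with
\[
w_i=\sum_{a=0}^{\bar a}\sum_{e=0}^{\ell-1}\int q(y)\,\delta_i^{y,a}\,\cD_{y,a}^e\cD_{y,a-1}^{\ell-1-e}\Gamma\,dy.
\]

Regress on $W_i$ by writing $W(\varphi_{y,a}/q)=v_i^{y,a}W_i/\sigma_i^2+2^{ad}\xi^i_{y,a}$. The residuals $\xi^i_{y,a}$ have bounded variances. For $i$ in a block $U$, let $U_+$ be the $3r$-neighborhood of $U$ in the maximum norm, and put
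\[
\Xi_i=1+\Big(\sum_a2^{-ad}\int_{U_+}\omega(x_i-y)|\xi^i_{y,a}|^3dy\Big)^{1/3},\qquad\Xi=\max_i(\Xi_i+|W_i|).
\]
Each $\Xi_i$ is convex and $C$-Lipschitz and has bounded mean. So truncation applies to $\Xi$.

The expression $\cD_{y,a}^e\cD_{y,a-1}^{\ell-1-e}\Gamma$ has a leading term equal to $\Gamma$ times $\ell-1$ factors $-W(\varphi_{y,\cdot}/q)$. In each other term, at least one such factor is replaced by a quantity of size $O(2^{ad})$. Using \eqref{eq:scales} and H\"older's inequality, we get
\begin{equation}\label{eq:w1}
\|w\|_*+\max_i|\partial_iw_i|\le C\Xi^{\ell-1}.
\end{equation}
On $\{W_i=u_i\}$, insert the regression formula in the leading terms. The parts without residuals telescope, so
\begin{equation}\label{eq:w2}
|w_i-\tilde\gamma_i\Gamma|\le C\Xi^{\ell-2}\Xi_i,\qquad\tilde\gamma_i=(-u_i/\sigma_i^2)^{\ell-1}\int qk_i^\ell.
\end{equation}
For $\ell=1$, \eqref{eq:w1} is immediate and $w_i-\tilde\gamma_i\Gamma=0$.

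{\bf The residuals are small.} We claim that
\begin{equation}\label{eq:resid}
\sum_U\sum_{i\in U}\mu_i^U(\Xi_i)=o(t^2).
\end{equation}
Fix $\epsilon,\epsilon'\in(0,1)$, and let $T_U=\max_{i\in U}(W_i/\sigma_i+\epsilon'\Xi_i)$. Since $W_i$ and $\Xi_i$ depend on orthogonal components of the noise, $T_U$ is $(1+C\epsilon'^2)^{1/2}$-Lipschitz.

Its mean is $O(\sqrt{\log r})=o(t)$. Indeed, $\Xi_i$ is at most $C|W_i|$ plus the same expression without regression. The latter depends on $i\in U$ only through $\omega(x_i-\cdot)$, so it varies by a bounded factor within each of $O(r^d)$ unit cubes.

Now $u_i/\sigma_i\ge(1-o(1))\sqrt{2L}$. If $\epsilon'$ is small compared with $\epsilon$, then \eqref{eq:naz} and concentration give
\[
\sum_{i\in U}\mu_i^U(1\{\Xi_i>\epsilon t\})\le Ct\exp\Big\{-\frac{(\sqrt{2L}+\epsilon\epsilon't-o(t))^2}{2(1+C\epsilon'^2)}\Big\}\le e^{-(1+c)L}.
\]
Sum over the $O(e^L)$ blocks, and use truncation and \eqref{eq:blocks}. The left side of \eqref{eq:resid} is at most $C\epsilon t^2+o(1)$, which proves the claim.

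{\bf Distant blocks factorize.} Let $U^k$ be the union of the blocks within $k$ steps of $U$, diagonal steps included. Call $i\in U$ and $j\in V$ \emph{far} if $U^2$ and $V^2$ share no block, and \emph{near} otherwise. For $i\in U$, put $\bar\mu_i=\mu_i^{U^1}(1)$. We claim that
\begin{equation}\label{eq:factor}
\sum_i|\mu_i(\Gamma)-F\bar\mu_i|=o(t),\qquad\sum_{i,j\text{ far}}|\mu_{ij}(\Gamma)-F\bar\mu_i\bar\mu_j|=o(t^2).
\end{equation}
For a far pair, we make two changes in $\mu_{ij}(\Gamma)$.

First, drop the constraints in $(U^2\setminus U^1)\cup(V^2\setminus V^1)$. These variables are independent of those in $U\cup V$, and they violate their constraints with probability $o(1)$.

Second, in $\Gamma$, remove from $W(1_\Omega)$ the noise within distance $2r$ of $U^1\cup V^1$. The removed part of $h^{d/2}W(1_\Omega)$ has standard deviation $\tO(h^{d/2})$. By truncation, $\Gamma$ changes by $o(1)$.

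Apart from truncation errors, each change costs $o(1)\mu_i^U(1)\mu_j^V(1)$. What remains factorizes by independence as $\bar\mu_i\bar\mu_j(F+o(1))$. Summing and using \eqref{eq:blocks} proves the second bound in \eqref{eq:factor}. The first is the same argument with one block.

{\bf Conclusion.} By \eqref{eq:w2}, \eqref{eq:resid} and truncation, $\sum_i\mu_i(|w_i-\tilde\gamma_i\Gamma|)=o(t^\ell)$. Hence $J_\ell=D_{\tilde\gamma}F+o(t^\ell)$.

Next consider \eqref{eq:ibp}. By the same bound and \eqref{eq:w1}, its first sum is
\[
-\sum_ig_i\tilde\gamma_i\frac{u_i}{\sigma_i^2}\mu_i(\Gamma)+o(t^{\ell+1}).
\]
The near pairs contribute $o(t^{\ell+1})$, by \eqref{eq:pair}, \eqref{eq:w1} and Lemma~\ref{lem:local} applied to the sets $U^4$.

A far pair has $\rho_{ij}=0$ and $\mu_{ij}(\Xi_i)\le\mu_i^U(\Xi_i)\mu_j^V(1)$. By \eqref{eq:w2}, \eqref{eq:resid} and \eqref{eq:factor}, the far pairs contribute $F\sum_{\rm far}\tilde\gamma_ig_j\bar\mu_i\bar\mu_j+o(t^{\ell+1})$. Also $\sum_{\rm near}\bar\mu_i\bar\mu_j\le Ct^2\max_U\pi_U=o(t^2)$. By \eqref{eq:factor}, the far contribution is therefore $D_gF\,D_{\tilde\gamma}F/F+o(t^{\ell+1})$.

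Finally, $u_i/\sigma_i^2\sim\theta\bar p/q(x_i)$ and $\int qk_i^\ell=\varsigma_i^\ell q(x_i)R_\ell+o(1)$. The last bound in \eqref{eq:blocks} lets us replace $u_i/\sigma_i^2$ by $\theta$ and $\tilde\gamma$ by $\gamma$.
\end{proof}

Let $f=F'(t)$, the derivative along constant vectors. Let $\nu$ be the probability measure that puts mass $\mu_i(\Gamma)/f$, evaluated at $u=t$, on $x_i$ for each $i$. The measure $\nu_n$ of Theorem~\ref{thm:main} is its image under $x\mapsto hx$.

\begin{lem}[Constants]\label{lem:const}
We have $f\sim c_\alpha\theta$, $J_4(t)\sim-c_\alpha\theta^4\bar pR_4$, and $\nu\{q\le\bar p-\epsilon\}\to0$ for each $\epsilon>0$. For scalars $v=t+o(1/t)$, we have $F''(v)=O(L)$ and
\[
F(v-\bb)=F(v)-\tfrac12c_\alpha\theta^2\int b^2d\nu+o(L\beta^2),\qquad J_3(v-\bb)=c_\alpha\theta^4\bar pR_3\int b\,d\nu+o(L^2\beta).
\]
\end{lem}

\begin{proof}
Fix $A>0$. Lemma~\ref{lem:deriv} with $\ell=1$ and $g=\gamma=1$ gives $(\log F)''+\theta(\log F)'=o(t^2)$ on $[t,t+A/t]$. So $(\log F)'+\theta\log F$ changes by $o(t)$ on this interval. At the right endpoint it is at most $Cte^{-cA}$ in absolute value, by Lemma~\ref{lem:local}. Letting $A\to\infty$ gives $f\sim c_\alpha\theta$. The claims about $J_4$ and $\nu$ follow from Lemma~\ref{lem:deriv} and \eqref{eq:blocks}.

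Lemma~\ref{lem:deriv} also gives $|D_gD_{g'}F|\le Ct^2\|g\|_*\|g'\|_*$, which bounds $F''$. Since $t\beta\to0$, it follows that $D_gF(u)=D_gF(t)+o(t)\|g\|_*$ for $u$ on the segment from $v$ to $v-\bb$. By symmetry, $D_\bb F$ and $J_3$ vanish at constant vectors. So along this segment,
\[
D_\bb^2F=-\theta f\int b^2d\nu+o(t^2\beta^2),\qquad D_\bb J_3=-\theta^3\bar pR_3f\int b\,d\nu+o(t^4\beta).
\]
Integrating along the segment completes the proof.
\end{proof}

\begin{lem}[Random threshold]\label{lem:random}
Let $u=v-\bb$ with $v=t+o(1/t)$. Let $\psi\in\cH$ satisfy $\|\psi\|\le\delta\le n^{-1/4}$. Then
\[
\P\big(G_i\le u_i+G(\psi)\ \forall i\big)=F(u)+\tO(\delta^2+\delta\beta).
\]
\end{lem}

\begin{proof}
For $0\le x\le1$, let $\Upsilon(x)=\E[\Gamma1\{W_i-xW(\psi)\le u_i\ \forall i\}]$. Let $\mu^{(x)}$ denote the face measures of the vector $(W_i-xW(\psi))_i$. Then
\[
\Upsilon'(0)=\sum_i\mu_i(\Gamma W(\psi)),\qquad\Upsilon''(x)=D_1\sum_i\mu_i^{(x)}(\Gamma W(\psi)^2).
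\]
The shifted vector has the same increments as $(W_i)$, and its $\sigma_i-\sigma_j$ changes by only $O(\delta\sd_{ij})$. So it satisfies \eqref{eq:metric}, and \eqref{eq:ibp}--\eqref{eq:twoface}, truncation and \eqref{eq:naz} all apply to it. It lies below $u$ with probability at least $c$.

By \eqref{eq:naz}, $\sum_i\mu_i^{(x)}(1)\le Ct$. Log-concavity then bounds the second derivative in \eqref{eq:twoface} from above by $Ct^2$. Hence $\sum_{i\ne j}\sd_{ij}^2\mu_{ij}^{(x)}(1)\le Ct^2$.

Now use \eqref{eq:ibp} and \eqref{eq:pair}, truncating $|W(\psi)|/\delta$. We get $\Upsilon''(x)=O(t^4\delta^2)$ and $D_\bb\Upsilon'(0)=O(t^3\delta\beta)$, uniformly on the segment from $v$ to $v-\bb$. By symmetry, $\Upsilon'(0)=0$ at the endpoint $v$. Taylor's formula gives the result.
\end{proof}

\section{Proofs for the Edgeworth expansion}\label{app:edge}

Call a distribution $Q$ on $\K/h$ \emph{regular} if, for every cell $I$,
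\begin{equation}\label{eq:regular}
|(Q-P)(z1_I)|\le h^dN^{-1/2}\log^2n
\end{equation}
for two kinds of functions $z$:
\begin{itemize}
\item real polynomials of degree at most $8m$ with $\sup_I|z|\le1$;
\item $z=\cos\psi$, where $\psi$ is a real polynomial of degree at most $2m$ with $\sup_I|\psi|\le n^6$.
\end{itemize}
In particular, $P$ is regular. On $\cH$, put $Z_Q=Z_Q^0+n^{-3}G'$, where $G'$ is an independent copy of $G$. Let $\kappa_\ell^Q(z)$ be $h^{-d}$ times the $\ell$th cumulant of $z$ under $Q$. This is a polynomial in $z\in\cH$. For a polynomial $\Pi$ on $\cH$ and a subspace $\cU$, let $\|\Pi\|_\cU$ be the supremum of $|\Pi|$ on the complex unit ball of $\cU$.

\begin{lem}[Regular distributions]\label{lem:regular}
\leavevmode
\begin{itemize}
\item[(i)] The empirical distribution of $n'\in[n/3,n]$ observations is regular with probability $1-O(n^{-2})$.
\item[(ii)] If $Q$ is regular, then $\|\kappa_\ell^Q\|_\cH=\tO(1)$ and $\|\kappa_\ell^Q-\kappa_\ell^P\|_\cH=\tO(N^{-1/2})$ for $\ell=2,3,4$.
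\item[(iii)] Let $\eta$ be small enough, let $Q$ be regular, and let $\epsilon\in\{0,1\}$. Put
\[
T=\sup_x|Z_Q^0(M_x)+\epsilon b(x)|,\qquad T'=\max_i\{Z_Q(k_i)+n^{-3}\zeta_i+\epsilon\bb_i\},
\]
where the supremum is over $\K/h$ or over $\R^d$. Then $|\max(T,t/2)-\max(T',t/2)|\le n^{-3/2}$ with probability $1-O(n^{-2})$.
\end{itemize}
\end{lem}

\begin{proof}
(i) On each cell, the two families have an $n^{-2}$-net of size $e^{O(\log^2n)}$ in the supremum norm, because $(8m+1)^d\le\log n$. By Bernstein's inequality, a given function exceeds half of the bound \eqref{eq:regular} with probability at most $2e^{-c\log^4n}$. At most $n^2$ cells meet $\K/h$. Take a union bound.

(ii) Let $\|z\|\le1$ and $2\le\ell\le4$. By \eqref{eq:norms} and \eqref{eq:regular}, $Pz^\ell=\tO(h^d)$ and $(Q-P)z^\ell=\tO(h^dN^{-1/2})$. By the Cauchy--Schwarz inequality, the same bounds hold for $\ell=1$ with $h^{d/2}$ in place of $h^d$. Each monomial in a cumulant contains either a moment of order at least two or two first moments. The claim follows.

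(iii) The map $x\mapsto Z_Q^0(M_x)+\epsilon b(x)$ is $n$-Lipschitz. It is $o(1)$ at distance more than $n$ from $\K/h$. Where $q(x)\le3\eta$, \eqref{eq:regular} gives $h^{-d}QM_x^2\le C\eta+o(1)$, with $C$ independent of $\eta$. Bernstein's inequality on a grid bounds the supremum over this region by $C\sqrt{\eta\log n}$, with probability $1-O(n^{-2})$. For small $\eta$ this is below $t/2$, since $t\sim\sqrt{2\bar pR_2L}$. Every other $x$ is within $Cn^{-3}$ of some $x_i$. The errors due to the grid, the interpolation and the added Gaussian noise are $O(n^{-2})$ with the stated probability.
\end{proof}

For a polynomial $\Pi$ on $\cH$, define its Hermite version $\wick\Pi=\E[\Pi(G+\ii G')\mid G]$. Three standard properties follow from this formula. First, the conditional expectation of $\wick\Pi$ given $G|_\cU$ is the Hermite version of the restriction $\Pi|_\cU$. Second, $\wick\Pi$ is odd if $\Pi$ is odd. Third, by the Cameron--Martin formula,
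\begin{equation}\label{eq:CM}
\E\big[1\{G_i\le u_i\ \forall i\}\,\wick{z(y)^\ell}\big]=(-1)^\ell D_{k(y)}^\ell F(u).
\end{equation}
Let $\Delta=\kappa_2^Q-\kappa_2^P$, and define the Edgeworth polynomial
\[
\Pi_Q=\Big(\frac\Delta2+\frac{\kappa_3^Q}{6\sqrt N}\Big)+\frac12\Big(\frac\Delta2+\frac{\kappa_3^Q}{6\sqrt N}\Big)^2+\frac{\kappa_4^Q}{24N}.
\]
For regular $Q$, we have $\|\Pi_Q\|_\cH=\tO(N^{-1/2})$. The events below are defined in terms of $\zeta$ and a linear field $Z$ on $\cH$. We write $\P_Q$ when $Z=Z_Q$, and $\P$ or $\E$ when $Z=G$.

\begin{lem}[Relative error in low dimension]\label{lem:llt}
Let $Q$ be regular, and let $\cU\subset\cH$ have dimension $k=\tO(1)$. If the event $E$ is determined by $\zeta$ and $Z|_\cU$, then
\[
\P_Q(E)=\E[1_E(1+\wick{\Pi_Q})]+\tO(N^{-3/2})\P(E)+O(e^{-\log^4n}).
\]
Moreover, $|\E[1_E\wick\Pi]|\le\tO(\|\Pi\|_\cU)\{\P(E)+e^{-\log^4n}\}$ for every $\Pi$ of degree at most six.
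\end{lem}

\begin{proof}
Identify $\cU$ with $\R^k$, and let $R^2=(k+\log^4n)\log n$. At a point $v$, the Hermite version of $\Pi|_\cU$ is at most $C\|\Pi\|_\cU(1+\|v\|+\sqrt k)^6$ in absolute value. Splitting at $\|v\|=R$ proves the second claim.

Let $\Psi$ be the moment generating function of $Z_Q|_\cU$. For complex $z$ with $\|z\|\le2R$, we have $\|z\|_\infty/\sqrt N=\tO(N^{-1/2})$. The cumulant expansion and Lemma~\ref{lem:regular}(ii) give
\begin{equation}\label{eq:mgf}
\Psi(z)=\exp\Big\{\sum_{\ell=2}^4\frac{N^{1-\ell/2}}{\ell!}\kappa_\ell^Q(z)+\tO(N^{-3/2})\Big\}=e^{z\cdot z/2}\big\{1+\Pi_Q(z)+\tO(N^{-3/2})\big\}.
\end{equation}
By Chernoff's bound on a net of the sphere, $Z_Q|_\cU$ lies outside the ball of radius $R$ with probability at most $C5^ke^{-R^2/8}$. For $\|v\|\le R$, Fourier inversion after exponential tilting shows that the density of $Z_Q|_\cU$ at $v$, divided by the standard normal density, is
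\[
(2\pi)^{-k/2}\int\Psi(v+\ii\xi)\,e^{-\|v\|^2/2-\ii\xi\cdot v}\,d\xi.
\]
By \eqref{eq:mgf}, the region $\|\xi\|\le R$ contributes $1$, plus the Hermite version of $\Pi_Q|_\cU$ at $v$, plus $\tO(N^{-3/2})$. It remains to show that the region $\|\xi\|>R$ contributes $O(n^{-2})$.

Put $\psi=\xi/\sqrt N$. Let $Q_v$ be the tilt of $Q$ by $e^{v/\sqrt N}$, so that $dQ_v/dQ\ge1/2$. Let $a\in[-\pi,\pi]$ be the argument of $Q_ve^{\ii\psi}$. Then $|Q_ve^{\ii\psi}|=Q_v\cos(\psi-a)$, and the integrand is at most
\[
2\exp\Big\{-\frac n2Q(1-\cos(\psi-a))-\frac{\|\xi\|^2}{2n^6}\Big\}
\]
in absolute value. We distinguish three cases.

\emph{Case $\|\psi\|_\infty\le1$.} Here $|a|\le1$, so $nQ(1-\cos(\psi-a))\ge c\kappa_2^Q(\xi)\ge c\|\xi\|^2$. The contribution is at most $C^ke^{-cR^2}$.

\emph{Case $1<\|\psi\|_\infty\le n^5$.} Some cell $I\subset\Omega$ satisfies $\int_I(1-\cos(\psi-a))\ge r^{-d}/\log n$. If $\psi$ oscillates by at least $1/10$ on some cell, this follows from \eqref{eq:poly}. Otherwise, note that by continuity $\psi$ takes on $\Omega$ both the value $0$ and a value $\pm1$. One of these is at distance at least $1/2$ from $a+2\pi\mathbb Z$, and a cell where it is taken will do. By \eqref{eq:regular}, $nQ(1-\cos(\psi-a))\ge Nn^{-o(1)}$. The region has volume at most $n^{Ck}$, so its contribution is at most $e^{-\sqrt N}$.

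\emph{Case $\|\psi\|_\infty>n^5$.} Here $\|\xi\|\ge n^4$ by \eqref{eq:norms}. The Gaussian factor bounds the contribution by $n^{Ck}e^{-n^2/4}$.
\end{proof}

For $\psi\in\cH$, define
\[
A(u,\psi)=\{Z(k_i)+n^{-3}\zeta_i\le u_i+Z(\psi)\ \forall i\},\qquad\langle\Pi\rangle_{u,\psi}=\E[1_{A(u,\psi)}\wick\Pi].
\]
We omit $\psi$ when it is zero. For a set $S$ of blocks, let $\cH_S$ be the span of $\psi$ and of the $k_i$ with $i$ in these blocks. Let $k_0=\lceil\log^2n\rceil$. If $|S|\le k_0$, then $\dim\cH_S=\tO(1)$.

\begin{lem}[Edgeworth expansion]\label{lem:edge}
Let $\|u-t\|_\infty\le1/t$, $\|u'-t\|_\infty\le1/t$ and $\|\psi\|\le n^{-1/4}$. Let $\Pi$ have degree at most six with $\|\Pi\|_\cH\le n^C$, and put $\lambda=\max_{|S|\le k_0}\|\Pi\|_{\cH_S}$. The following hold up to additive errors $O(n^{-10})$.
\begin{itemize}
\item[(i)] For regular $Q$, $\P_Q(A(u,\psi))=\P(A(u,\psi))+\langle\Pi_Q\rangle_{u,\psi}+\tO(N^{-3/2})$.
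\item[(ii)] $\langle\Pi\rangle_{u,\psi}=\tO(\lambda)$ and $\langle\Pi\rangle_{u,\psi}-\langle\Pi\rangle_{u'}=\tO(\lambda\delta)$, where $\delta=\|u-u'\|_\infty+\|\psi\|$.
\item[(iii)] If $\Pi(z)$ has the factor $z(y)$, then $\langle\Pi\rangle_u=\tO(\lambda h^d)$. If it has the factor $z(y)z(y')$ with $|y-y'|_\infty\ge20r$, then $\langle\Pi\rangle_u=\tO(\lambda h^{2d})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $E_S$ be the event that every block in $S$ contains a violated constraint of $A=A(u,\psi)$. Bonferroni's inequalities give
\begin{equation}\label{eq:bonf}
\Big|1_A-\sum_{|S|<k_0}(-1)^{|S|}1_{E_S}\Big|\le\sum_{|S|=k_0}1_{E_S}.
\end{equation}
Only $e^{O(\log^3n)}$ sets $S$ occur. So the errors $e^{-\log^4n}$ in Lemma~\ref{lem:llt} are negligible after summation. For the same reason, under $\P$ we may assume that $|G(\psi)|\le\|\psi\|\log^2n$.

Let $\cN$ be the number of blocks in which some $G_i$ exceeds $t-2/t$. Then $\sum_S1_{E_S}\le2^\cN$. By \eqref{eq:blocks}, independence within classes and the boundedness of $\Gamma$, we have $\E e^{a\cN}=O(1)$ for every fixed $a$. This has two consequences. First, under $\P$ the right side of \eqref{eq:bonf} has $L^2$ norm $O(e^{-k_0})$. Second, H\"older's inequality gives
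\begin{equation}\label{eq:holder}
\E[2^\cN1_E]\le C_\epsilon\P(E)^{1-\epsilon}\quad\text{for every event $E$ and every }\epsilon\in(0,1).
\end{equation}
The $L^2$ norm of $\wick\Pi$ is at most a power of $n$. Hence
\begin{equation}\label{eq:sumS}
\langle\Pi\rangle_{u,\psi}=\sum_{|S|<k_0}(-1)^{|S|}\E[1_{E_S}\wick\Pi]+O(n^{-10}).
\end{equation}

(i) Take $\P_Q$-expectations in \eqref{eq:bonf}, and apply Lemma~\ref{lem:llt} with $\cU=\cH_S$ to each term on both sides. Then use $\sum_S\P(E_S)=O(1)$, and \eqref{eq:sumS} with $\Pi=1+\Pi_Q$.

(ii) The first bound follows from \eqref{eq:sumS} and Lemma~\ref{lem:llt}. For the second, let $E_S'$ be the events that belong to $A(u',0)$. The difference is at most $\tO(\lambda)\sum_S\P(E_S\triangle E_S')$. On $E_S\triangle E_S'$, every block of $S$ is counted by $\cN$, and some block $U$ has $|\max_{i\in U}(G_i-u_i')|\le\delta\log^2n$. By \eqref{eq:blocks}, the last event has probability $\tO(\delta)$. Apply \eqref{eq:holder}.

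(iii) Here $\psi=0$. The restriction of $\Pi$ to $\cH_S$ vanishes unless $S$ contains one of the $O(1)$ blocks within $2r$ of $y$. A violation in one of these blocks has probability $\tO(h^d)$. Violations near both $y$ and $y'$ have probability $\tO(h^{2d})$, by independence under $W$. Apply \eqref{eq:sumS}, Lemma~\ref{lem:llt} and \eqref{eq:holder}.
\end{proof}

\section{Proofs of the main results}

Put $e_n=\langle\Pi_P\rangle_t$. By symmetry, odd polynomials contribute nothing at a constant threshold. So $e_n=\tO(1/N)$ by Lemma~\ref{lem:edge}(ii).

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
By Lemma~\ref{lem:regular}(i), we may assume that $Q$ is regular. Let $F_Q$ be the distribution function of $\sup_x|Z_Q^0(M_x)|$ given $Q$, and let $v-t=\tO(n^{-1/2}+N^{-1})$. Lemmas~\ref{lem:regular}(iii), \ref{lem:edge} and \ref{lem:const} give
\begin{equation}\label{eq:FQ}
F_Q(v)=1-\alpha+f\cdot(v-t)+\langle\Pi_Q\rangle_t+\tO(\varepsilon_n).
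\end{equation}
By symmetry and Lemma~\ref{lem:regular}(ii),
\[
\langle\Pi_Q\rangle_t=e_n+\tfrac12\langle\Delta\rangle_t+\tfrac18\langle\Delta^2\rangle_t+\tO(N^{-3/2}).
\]
Write
\[
\Delta(z)=h^{-d}(Q-P)z^2-2h^{-d}Pz\,(Q-P)z-h^{-d}\{(Q-P)z\}^2.
\]
With $\psi=0$, the functions in $\cH_S$ are supported on $\tO(1)$ cells. On the unit ball of $\cH_S$, the three terms are therefore $\tO(N^{-1/2})$, $\tO(h^dN^{-1/2})$ and $\tO(1/n)$.

{\bf Linear term.} By Lemma~\ref{lem:edge}(ii), $\frac12\langle\Delta\rangle_t=(Q-P)\psi_0+\tO(1/n)$, where
\[
\psi_0(y)=\tfrac12h^{-d}\big\langle z(y)^2-2z(y)Pz\big\rangle_t.
\]
The bracket depends only on the restriction of its argument to the span of the $k_i$. So $\psi_0$ is a nonrandom linear combination of the $k_i$ and their pairwise products, and $\psi_0\in\cH$. Lemma~\ref{lem:edge}(iii) gives $\|\psi_0\|_\infty=\tO(1)$. By Hoeffding's inequality, $(Q-P)\psi_0=\tO(n^{-1/2})$ with probability $1-O(n^{-2})$.

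{\bf Quadratic term.} In the same way,
\[
\langle\Delta^2\rangle_t=\iint H\,d(Q-P)\,d(Q-P)+\tO(1/n),\qquad H(y,y')=h^{-2d}\big\langle z(y)^2z(y')^2\big\rangle_t.
\]
By Lemma~\ref{lem:edge}(iii), $H=\tO(h^{-d})$ everywhere, and $H=\tO(1)$ when $|y-y'|_\infty\ge20r$. Hence, uniformly in $y$,
\[
\int|H(y,\cdot)|\,dP=\tO(1),\qquad\int H(y,\cdot)^2dP=\tO(h^{-d}).
\]
The double integral equals $n'^{-2}\sum_{l,l'}\bar H(X_l/h,X_{l'}/h)$, where $\bar H=H+\tO(1)$ is $H$ centered in both variables. By (F2) with $x=\log^2n$, the terms with $l\ne l'$ contribute $\tO(n^{-1}h^{-d/2})=\tO((nN)^{-1/2})$. By Hoeffding's inequality and \eqref{eq:CM}, the diagonal contributes
\[
\frac1{n'}\Big\{\int H(y,y)\,dP(y)+\tO(1+h^{-d}n^{-1/2})\Big\}=\frac n{n'}\frac{J_4(t)}N+\tO(\varepsilon_n).
\]
Both statements hold with probability $1-O(n^{-2})$.

{\bf Inversion.} We have shown that
\[
\langle\Pi_Q\rangle_t=e_n+(Q-P)\psi_0+\frac n{n'}\frac{J_4(t)}{8N}+\tO(\varepsilon_n)=\tO(n^{-1/2}+N^{-1}).
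\]
Since $F_Q$ is monotone, \eqref{eq:FQ} shows that its $1-\alpha$ quantile is $t-\langle\Pi_Q\rangle_t/f+\tO(\varepsilon_n)$. This is the stated expansion, with
\[
t_n=t-\frac{e_n}f,\qquad a_n=-\frac{J_4(t)}{8Nf},\qquad\psi_n(x)=-\frac{\psi_0(x/h)-P\psi_0}f.
\]
Lemma~\ref{lem:const} gives the asymptotic form of $a_n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:jack}]
Apply Theorem~\ref{thm:quantile} to the full sample and to its two halves. In $\sqrt N\,\tilde t_{1-\alpha}$, the averages combine to $n^{-1}\sum_l\psi_n(X_l)$, and $a_n$ has coefficient $2-1-1=0$. Let $\iota=1$ for the bootstrap band and $\iota=0$ for the jackknifed band. With probability $1-O(n^{-2})$, $\sqrt N$ times the half-width of the band is
\[
t_n+\iota a_n+Z_P(\psi)+\tO(\varepsilon_n),\qquad\psi=-\frac{\sqrt N}{nf}\psi_0\in\cH,\quad\|\psi\|=\tO(n^{-1/2}),
\]
where $Z_P$ is computed from the original sample. In particular, $\tilde t_{1-\alpha}/\hat t_{1-\alpha}\to1$ in probability.

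By Lemma~\ref{lem:regular}(iii), up to $O(n^{-2})$ the coverage lies between two probabilities of the form $\P_P(A(u,\psi))$, with $u=v-\bb$ and nonrandom $v=t_n+\iota a_n+\tO(\varepsilon_n)$. Lemmas~\ref{lem:edge} and \ref{lem:random} give
\[
\P_P(A(u,\psi))=F(u)+\langle\Pi_P\rangle_u+\tO(\varepsilon_n+\beta n^{-1/2}).
\]

We evaluate $\langle\Pi_P\rangle_u$. The even part of $\Pi_P$ has norm $\tO(1/N)$. By Lemma~\ref{lem:edge}(ii), it contributes $e_n+\tO(\varepsilon_n+\beta/N)$. The odd part is $\kappa_3^P/(6\sqrt N)$. The polynomial $\kappa_3^P(z)-\int qz^3$ is odd and has norm $\tO(h^d)$ on each $\cH_S$ formed with $\psi=0$. So its bracket vanishes at $v$ and is $\tO(h^d\beta)$ at $u$. By \eqref{eq:CM},
\[
\langle\Pi_P\rangle_u=e_n-\frac{J_3(u)}{6\sqrt N}+\tO\Big(\varepsilon_n+\frac\beta N+\frac{h^d\beta}{\sqrt N}\Big).
\]
The three errors that contain $\beta$ equal $h^s$ times $h^{d/2}$, $N^{-1/2}$ and $h^d$. By (H), they remain $o(h^s)$ after multiplication by $n^{o(1)}$.

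Next, $F(v)=1-\alpha-e_n+\iota fa_n+\tO(\varepsilon_n)$. The terms $e_n$ cancel, and Lemma~\ref{lem:const} shows that the coverage error is
\[
c_\alpha\Big\{\iota\frac{\theta^4\bar pR_4}{8N}(1+o(1))-\frac{\theta^4\bar pR_3}{6\sqrt N}\int b\,d\nu-\frac{\theta^2}2\int b^2d\nu\Big\}+o(L^2h^s+LNh^{2s})+\tO(\varepsilon_n).
\]
Substituting $\theta^2=2L/(\bar pR_2)$ and $b(x)=\sqrt NB_h(hx)$ gives both expansions.

Finally, let $h=n^{-a}$ as in Theorem~\ref{thm:jack}. Since $1/(s+d)<a<1/d$, (H) holds and $Nh^{2s}\le h^s$. The bound $a\le3/(2s+3d)$ gives $N^{-3/2}\le h^s$, and $a\le2/(2s+d)$ gives $(nN)^{-1/2}\le h^s$. So the error of the jackknifed band is $\tO(h^s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mode}]
Taylor's formula gives $B_h=h^4\mathsf B+o(h^4)$ uniformly. Since the mode is unique, $\nu_n$ converges weakly to the point mass at $x_0$. Apply Theorem~\ref{thm:main}.
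\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Choose $\mathbf k$ with $|\mathbf k|=4$ and $\int y^{\mathbf k}M\ne0$. Take smooth, compactly supported densities $p_1,p_2$ with unique global mode $0$. Near $0$, let $p_1$ be proportional to $1-|x|^2$, and let $p_2$ be proportional to $1-|x|^2\pm x^{\mathbf k}$. Then $\mathsf B(0)=0$ for $p_1$, and we choose the sign so that $R_3\mathsf B(0)>0$ for $p_2$.

Let $E_j=\bar p_jR_2^2\,\Err_{p_j}(\hat C_{1-\alpha})/c_\alpha$. Corollary~\ref{cor:mode}, with $\mathsf B(0)$ taken for $p_2$, gives
\[
2E_1-E_2=\frac{R_4}2\frac{L^2}N+\frac23R_3\mathsf B(0)L^2h^4+R_2\mathsf B(0)^2LNh^8+o(S_n)\asymp S_n.
\]
Also $E_j=O(S_n)$, so $\max_j|E_j|\asymp S_n$. Under (H), $\frac d{d+8}\log n\le L\le\log n$ for large $n$. Moreover, $N^{-1}+h^4\ge n^{-4/(d+4)}$, and the two sides have the same order exactly when $h\asymp n^{-1/(d+4)}$. For such $h$, the term $LNh^8$ is of smaller order.
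\end{proof}

\end{document}
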